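# A SHORT PROOF OF THE VALIDATION CONDITIONS AND OPTIMAL BOUNDS OF NONLINEAR SET MEMBERSHIP ESTIMATION FOR INTERVAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Milanese and Novara (2002) gave conditions under which noisy data are consistent with a $C^1$ function of bounded gradient, and formulas for the tightest bounds on such a function. This paper derives both results, on a convex domain, from one explicit construction, which raises a function at a chosen point without violating any upper constraint. Only the mean value theorem and the chain rule are used, and optimality is obtained whenever the feasible set is nonempty. The feasible set is defined by interval constraints at the measured regressors. It is the set used in the original proof, and it agrees with the original definition when the regressors are exact. For noisy regressors and the literal original definition, an example shows that the sufficient condition and the optimality claim are false, and corrected statements are proved.

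**Keywords:** Set Membership Identification, Nonlinear Regression, Optimal Bounds.

## 1. INTRODUCTION

Consider a system whose next output depends on a vector $w_t$ of past inputs and outputs:

$$y_{t+1}=f^o(w_t)$$

Suppose that $f^o$ is known only through finitely many noisy samples, bounds on the noise, and a bound on its gradient. Two questions arise: whether this information is consistent, and which values of $f^o(w)$ it allows. Theorems 2 and 3 of (Milanese and Novara 2002) answer both by means of two explicit functions $f_L$ and $f_U$. The theory is developed further in (Milanese and Novara 2004).

These functions come from the Lipschitz extension formulas of (McShane 1934, Whitney 1934). If $f^o$ is only assumed Lipschitz and the data are consistent, then $f_L$ and $f_U$ are themselves feasible and optimality follows at once, see e.g. (Beliakov 2006, Foucart 2025). Here $f^o$ must be $C^1$, while $f_L$ and $f_U$ have corners. The difficulty is to produce smooth feasible functions without increasing the gradient bound or the noise bounds.

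The original proof shows that $f_L<f_U$ under the sufficient condition and takes the mean of the two functions. It refers to (Novara and Milanese 2000) for the set where this mean is not smooth, and then asserts that a suitable local smoothing exists. The step from one-sided to two-sided constraints, needed for optimality, is also left to the reader. A natural alternative is to smooth a slightly shifted $f_U$ by convolution. This works when the constraints leave a margin, but the optimality theorem assumes no margin. The finer approximation theorem of (Deville and Mudarra 2018, Theorem 1.2), which preserves prescribed values, also assumes a strict inequality.

In this paper neither the bounds nor their mean are smoothed. One starts from a function that is already $C^1$ and raises it toward a single cone. Doing this once proves optimality, and doing it once per sample proves the sufficient condition. The construction is a variant of the well-known smooth maximum, see e.g. (Azagra 2013, Lemma 1 and Proposition 2), and raising a function that obeys one-sided constraints is the basic step of Perron's method, see e.g. (Ishii 1987). The variant used here never exceeds the true maximum and is not affected by the vertex of the cone, so no smoothing error has to be estimated or corrected. No result of the cited papers is used in the proofs.

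## 2. PROBLEM FORMULATION

Let $W\subseteq\Re^n$ be convex and let $\|\cdot\|$ be the Euclidean norm. The data are points $w_k\in W$ and numbers:

$$z_k=f^o(w_k+e^w_k)+e_k,\quad k=1,\dots,N$$

where $w_k+e_k^w\in W$.

**Assumptions on $f^o$:**

$$f^o\in K_2\doteq\{f\in C^1(W):\ \|\nabla f(w)\|\le\gamma,\ \forall w\in W\}$$

**Assumptions on noises:**

$$|e^w_{ki}|\le\delta'_{ki},\qquad |e_k|\le\varepsilon_k,\qquad \forall k,i$$

■

If $W$ is not open, a function in $C^1(W)$ is understood to be $C^1$ on some open set containing $W$. The mean value theorem gives:

$$|f(w)-f(w')|\le\gamma\|w-w'\|,\quad \forall f\in K_2,\ \forall w,w'\in W\tag{1}$$

Convexity is used only for (1). It is implicit in the original proof, which applies the same theorem.

Following (Milanese and Novara 2002), set $\delta_k\doteq\big(\sum_i\delta'^{\,2}_{ki}\big)^{1/2}$ and:

$$\overline h_k\doteq z_k+\varepsilon_k+\gamma\delta_k,\qquad \underline h_k\doteq z_k-\varepsilon_k-\gamma\delta_k$$

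$$f_U(w)\doteq\min_k\big(\overline h_k+\gamma\|w-w_k\|\big),\qquad f_L(w)\doteq\max_k\big(\underline h_k-\gamma\|w-w_k\|\big)$$

Let $X$ be the set of possible true regressors, i.e. of the tuples $x=(x_1,\dots,x_N)\in W^N$ with $|x_{ki}-w_{ki}|\le\delta'_{ki}$ for all $k,i$.

**Definition 1.** Feasible sets

$$F\doteq\{f\in K_2:\ \underline h_k\le f(w_k)\le\overline h_k,\ \forall k\}$$

$$FSS\doteq\{f\in K_2:\ \exists x\in X \text{ such that } |z_k-f(x_k)|\le\varepsilon_k,\ \forall k\}$$

■

$FSS$ is the set of the original Definition 1. $F$ is the set written $\underline F\cap\overline F$ in the original proof, where it is identified with $FSS$. Since $\|x_k-w_k\|\le\delta_k$ for $x\in X$, inequality (1) gives:

$$FSS\subseteq F,\qquad\text{with equality if all }\delta_k=0\tag{2}$$

With noisy regressors the inclusion can be strict, and Section 4 shows that the original Theorems 2 ii) and 3 can then fail for $FSS$. The two theorems are therefore proved for $F$, with arbitrary $\varepsilon_k,\delta_k,\gamma\ge0$ and with their original numbers. The statements valid for $FSS$ are deduced afterwards.

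**Problem:** Give conditions for $F\ne\emptyset$, and evaluate the supremum and the infimum of $f(w)$ over $f\in F$. ■

## 3. VALIDATION CONDITIONS AND OPTIMAL BOUNDS

Taking $w'=w_k$ in (1), for each $k$, gives:

$$f_L(w)\le f(w)\le f_U(w),\quad\forall f\in F,\ \forall w\in W\tag{3}$$

Everything else follows from one property of the functions that satisfy the upper constraints:

$$F_U\doteq\{f\in K_2:\ f(w_k)\le\overline h_k,\ \forall k\}$$

**Lemma 1.**

Let $f\in F_U$, $v\in W$ and $t<f_U(v)$. Then there is $g\in F_U$ with $g\ge f$ on $W$ and $g(v)\ge t$.

**Proof.**

If $t\le f(v)$, take $g=f$. Otherwise the numbers $a\doteq t-f(v)$ and $b\doteq f_U(v)-f(v)$ satisfy $0<a<b$. Hence there is a continuous $\rho:\Re\to[0,1]$ with integral $a$ and compact support in $(0,b)$, e.g. a trapezoid of height 1 with base slightly longer than $a$. Define:

$$\theta(s)\doteq\int_0^s\rho(r)\,dr,\qquad c(w)\doteq f_U(v)-\gamma\|w-v\|$$

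$$g(w)\doteq f(w)+\theta\big(c(w)-f(w)\big)\tag{4}$$

For $w$ near $v$, the number $c(w)-f(w)$ is near $b$, where $\theta$ is constant and equal to $a$. Thus $g=f+a$ near $v$, and $g(v)=t$.

Away from $v$, the function $c$ is $C^1$ with $\|\nabla c\|=\gamma$, and:

$$\nabla g=(1-\lambda)\nabla f+\lambda\nabla c,\qquad\lambda\doteq\rho(c-f)\in[0,1]$$

In both regions $g$ is $C^1$ and $\|\nabla g\|\le\gamma$, so $g\in K_2$.

Finally, $0\le\theta(s)\le\max(s,0)$ gives $f\le g\le\max(f,c)$. We have $f(w_k)\le\overline h_k$ by hypothesis, and $c(w_k)\le\overline h_k$ by the definition of $f_U(v)$. Hence $g\in F_U$. ■

**Theorem 2.**

i) If $F\neq\emptyset$, then $f_U(w_k)\ge\underline h_k$ for all $k$.

ii) If $f_U(w_k)>\underline h_k$ for all $k$, then $F\ne\emptyset$.

**Proof.**

i) For $f\in F$, (3) gives $\underline h_k\le f(w_k)\le f_U(w_k)$.

ii) The constant function $f_0\doteq\min_k\overline h_k$ belongs to $F_U$. For $k=1,\dots,N$, let $f_k\in F_U$ be obtained from $f_{k-1}$ by Lemma 1 with $v=w_k$ and $t=\underline h_k$. Then $f_N(w_k)\ge f_k(w_k)\ge\underline h_k$ for all $k$, so $f_N\in F$. ■

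**Theorem 3.**

If $F\ne\emptyset$, then for every $w\in W$:

$$\sup_{f\in F}f(w)=f_U(w),\qquad\inf_{f\in F}f(w)=f_L(w)$$

**Proof.**

Take $f\in F$ and any $t<f_U(w)$. Lemma 1 gives $g\in F_U$ with $g(w)\ge t$ and $g\ge f$. Since $g\ge f$, the lower constraints still hold, so $g\in F$. Together with (3), this proves the first equality. Changing the sign of every $z_k$ turns $F$ into $-F$ and $f_U$ into $-f_L$, which proves the second. ■

This completes the proof of the two theorems. By (2), they hold for $FSS$ itself when the regressors are exact.

For noisy regressors, $FSS$ is described by applying the theorems to each possible position of the true regressors. For $x\in X$, let $F^x$, $f_U^x$, $f_L^x$ be obtained from $F$, $f_U$, $f_L$ by replacing each $w_k$ with $x_k$ and each $\delta_k$ with $0$. Let $X_V\doteq\{x\in X: F^x\ne\emptyset\}$.

**Corollary 4.**

i) Every $f\in FSS$ satisfies $f_L\le f\le f_U$ on $W$. If $FSS\ne\emptyset$, then $f_U(w_k)\ge\underline h_k$ for all $k$.

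ii) $FSS\ne\emptyset$ if and only if $X_V\neq\emptyset$. For $x\in X$ to belong to $X_V$, the inequalities:

$$f^x_U(x_k)\ge z_k-\varepsilon_k,\quad k=1,\dots,N$$

are necessary, and they are sufficient if all are strict.

iii) If $FSS\ne\emptyset$, then for every $w\in W$:

$$\sup_{f\in FSS}f(w)=\sup_{x\in X_V}f_U^x(w),\qquad\inf_{f\in FSS}f(w)=\inf_{x\in X_V}f_L^x(w)$$

**Proof.**

Part i) follows from (2), (3) and Theorem 2 i). By Definition 1, $FSS=\bigcup_{x\in X_V}F^x$. Parts ii) and iii) follow by applying Theorems 2 and 3 to the sets $F^x$. ■

## 4. EXAMPLES

In both examples $W=\Re$, $\gamma=1$, $N=3$ and $\varepsilon_k=0$.

*Data without margin*

Let $\delta_k=0$ and $(w_1,w_2,w_3)=(-1,0,1)$. For both $z=(1,0,1)$ and $z=(-1,0,1)$, we have $f_U(w_k)=\underline h_k$ for all $k$.

In the first case (1) forces $f(w)=|w|$ on $[-1,1]$, so $F=\emptyset$, although a Lipschitz interpolant exists. Thus "$>$" cannot be replaced by "$\ge$" in Theorem 2 ii).

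In the second case $f(w)=w$ belongs to $F$, and Theorem 3 shows that $f_L(w)=1-|w-1|$ is the optimal lower bound. Convolving $f_L$ with a narrow even mollifier preserves its value at $0$ and lowers its value at $1$, so no vertical shift of the result is feasible. Formula (4) covers this case with no change.

*Noisy regressors*

Let $\delta'_{k1}=\delta_k=2$, $(w_1,w_2,w_3)=(-5,0,5)$ and $z=(0,q,0)$ with $q>0$. Any $f\in FSS$ takes the values $0,q,0$ at some points $x_1\in[-7,-3]$, $x_2\in[-2,2]$, $x_3\in[3,7]$. By (1), $q\le x_2-x_1\le x_2+7$ and $q\le x_3-x_2\le7-x_2$, so:

$$|x_2|\le7-q\tag{5}$$

For $q=8$, (5) shows that $FSS=\emptyset$. Yet the values $f_U(w_k)$ are $2,7,2$, strictly above the values $\underline h_k$, which are $-2,6,-2$. So Theorem 2 ii) is false with $FSS$ in place of $F$.

For $q=6$, the function $7-\sqrt{1+w^2}$ belongs to $FSS$, with $x=(-\sqrt{48},0,\sqrt{48})$. By (1) and (5), every $f\in FSS$ has $f(0)\ge6-|x_2|\ge5$, whereas $f_L(0)=4$. So Theorem 3 is also false with $FSS$ in place of $F$.

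## 5. CONCLUSIONS

On a convex domain and for interval constraints at the measured regressors, the validation conditions and the optimal bounds of Milanese and Novara follow from the mean value theorem and the single formula (4). The argument needs no study of the corners of $f_L$ and $f_U$ and no extension or approximation theorem, and data without margin need no separate treatment. When regressor errors are modeled individually, $f_L$ and $f_U$ remain valid bounds and the necessary condition remains necessary. Sufficiency and optimality can then fail, and Corollary 4 gives the statements that replace them.
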